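# The Sharp Threshold for Connectivity and Spurious Minima in Over-Parametrized Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the matrices $U\in\mathbb R^{d\times p}$ for which $UU^\top$ exactly fits $m$ Gaussian measurements, with $p$ fixed and $d$ large. Let $D$ be the number of effective parameters minus $m$. We prove that this set of interpolants undergoes a sharp transition at $D=\kappa_*\sqrt m$, where $\kappa_*=\sqrt{2\log2/\log3}\approx1.123$.

Above the threshold, the set is connected, the least-squares loss has no spurious local minimizers, and gradient flow interpolates from almost every initialization. Below it, the set breaks into exponentially many components and the loss has exponentially many spurious local minimizers. We determine both exponents. These statements hold with high probability, not merely in expectation.

**Index Terms:** Burer–Monteiro factorization, over-parametrization, interpolation, connectivity, random quadrics, phase transitions

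## I. Introduction

Fitting a factored matrix to data is central to low-rank optimization and is a standard model for interpolating neural networks. Eftekhari [1] proposed to study
$$\min_{U\in\mathcal M_b}\|U\|_{\rm F}^2,\qquad \mathcal M_b:=\{U\in\mathbb R^{d\times p}:\mathcal A(UU^\top)=b\},\tag{1}$$
with $m$ constraints and width $p\gtrsim m/d$. (We omit his bound on $\|U\|$, which he takes to be large.) His method is a gradient flow that starts near $\mathcal M_b$ and stays there. Any such method raises two questions.

- **Access.** Can $\mathcal M_b$ be reached? No provable initialization is given in [1]. The natural candidate is descent on the feasibility gap $f_b(U):=\frac12\|\mathcal A(UU^\top)-b\|_2^2$.
- **Connectivity.** Is $\mathcal M_b$ connected? If not, the component on which the method lands limits what it can achieve, whatever the objective.

**In brief.** For Gaussian operators, both questions have the same threshold, and we locate it.

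### A. Interpolation

The positive semidefinite matrices of rank $p$ form a manifold of dimension
$$N:=pd-p(p-1)/2.$$
If $m>N$, almost no vector $b$ can be interpolated. If $m\le N$, then for almost every $b$ the full-rank interpolants, modulo rotation, form a manifold of dimension $D:=N-m$, possibly empty.

### B. Degrees of Over-Parametrization

We call $D$ the number of *spare parameters*. General guarantees for Burer–Monteiro factorization require about $\sqrt{2m}$ columns, hence about $d\sqrt{2m}$ spare parameters when $m\asymp d$. For the two questions above, we show that about $1.123\sqrt m$ are necessary and sufficient. This is a vanishing fraction of one column.

### C. Scope and Contributions

**Theorem 1 (Simplified main result, Theorem 10).** *Let $p$ be fixed, $\mathcal A$ Gaussian, $b\ne0$ independent of $\mathcal A$, and $0\le D\sim\kappa\sqrt N$. With high probability:*

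- *If $\kappa>\kappa_*$, then $\mathcal M_b$ is connected, and the gradient flow of $f_b$ converges to a point of it from almost every initialization.*
- *If $\kappa<\kappa_*$, then the number of components of $\mathcal M_b$ and the number of spurious local minimizers of $f_b$ are both $2^{N/2}\,3^{-D^2/4}\,e^{o(N)}$.*

**Technical novelty.** The harder half is the lower bound. A small component is an exponentially rare local event, and it disappears under tiny perturbations of $\mathcal A$. The usual combination of a second moment with concentration therefore does not apply directly.

We expose $\mathcal A$ in three rounds. The first produces about $2^{N/2}$ candidate locations. The second gives some of them almost the right curvature. The third completes the construction, by a martingale inequality for rare events supported on moderately correlated subspaces.

### D. Approach and Organization of the Paper

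Sections III–V set up the model, its geometry and the Gaussian tools. Section VI counts stationary points of small index. Section VII gives a local certificate for a component or a spurious minimizer, and Section VIII provides the means to find many certificates. Section IX assembles the main result. The appendices prove the intermediate statements.

## II. Related Work

The width $\sqrt{2m}$ goes back to Barvinok and Pataki [2], [3]. It gives benign landscapes generically [4], [5], and cannot be lowered in general [6]. Smaller widths are understood mainly for recovery of a planted low-rank matrix; see [7] for recent work.

The closest result is due to Montanari and Subag [8]. They solve $d-O(\sqrt{d\log d})$ random homogeneous polynomial equations on the sphere in polynomial time, using negative curvature on the kernel of the Jacobian. Our Proposition 4 adapts that mechanism to matrix factors and arbitrary labels. For the landscape of quadratic systems, our main theorem removes the logarithm, finds the constant and proves the converse. Barvinok and Rudelson [9] give a deterministic solvability criterion, which covers $O(\sqrt d)$ random equations when $p=1$.

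The topology of an intersection of quadrics can be studied through the indices of the matrices $\mathcal A^*(\lambda)$ [10]. Comparing those indices with the codimension requires $pd>2m$. Expected Betti numbers have been studied for a fixed number of random quadrics [11] and for random hypersurfaces of large degree [12]. The latter work already relates components to definite Gaussian matrices. The factor $2^{N/2}$ is, for $p=1$, the Kostlan–Shub–Smale root count [13].

Kent-Dobias [14] uses physics methods to compute the mean Euler characteristic of related solution sets when $m$ is proportional to the dimension. Connectivity theorems for neural networks such as [15] use a layer wider than the sample size. We know of no earlier sharp connectivity threshold in this setting, even for $p=1$.

We borrow two general methods. Kac–Rice counting with random matrix large deviations follows [16]; see [17] for recent use in learning. Boosting a second moment by concentration is due to Frieze [18]. We do not use the main theorem of [1].

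## III. Model and Target

We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the operator norm. A *standard* element of a Euclidean space is a standard Gaussian vector in it. Throughout,
$$\mathcal A(X)=(\langle A_i,X\rangle)_{i\le m},\qquad \mathcal A^*(\lambda)=\sum_i\lambda_iA_i,$$
where the *rows* $A_i$ are independent standard elements of the space $\mathbb S^d$ of symmetric matrices.

The width $p$ is fixed, and "w.h.p." means with probability tending to one as $d\to\infty$. Constants $c,C>0$ may depend on $p$ and on previously fixed parameters. For $m\le N$, the usual norm estimates give, w.h.p.,
$$\|\mathcal A\|\le d,\qquad \max_{|\lambda|=1}\|\mathcal A^*(\lambda)\|\le C\sqrt N.\tag{2}$$

The *index* of a stationary point of $f_b$ is the number of negative eigenvalues of its Hessian. A point is *infeasible* if $f_b>0$, and an infeasible local minimizer is *spurious*. Stationary points are counted modulo $U\mapsto UO$ with $O$ orthogonal.

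**Target.** Determine for which $D$ the set $\mathcal M_b$ is connected, and for which $D$ the function $f_b$ has spurious local minimizers.

If $b\neq0$ is independent of $\mathcal A$, we may rotate the rows and rescale $U$. We are therefore free to take $b=e_m$, or to take $b$ standard.

## IV. Nonconvex Geometry

Let $X=V\Lambda V^\top$, where $V\in\mathbb R^{d\times p}$ has orthonormal columns and $\Lambda\succ0$. The tangent space $T_V$ of the rank-$p$ manifold at $X$ consists of the matrices
$$w=VSV^\top+(ZV^\top+VZ^\top)/\sqrt2,\qquad S\in\mathbb S^p,\quad V^\top Z=0.$$
We write $w=(S,Z)$, so that $|w|^2=|S|^2+|Z|^2$. A chart at $X$ is
$$X(w)=X+w+\tfrac12Z(\Lambda+S)^{-1}Z^\top.\tag{3}$$

Define $Q_{\lambda,\Omega}(w):=\operatorname{tr}(\Omega Z^\top\mathcal A^*(\lambda)Z)$. At a stationary point with residual $r=\mathcal A(X)-b$, the Hessian of $f_b$ in this chart is
$$|\mathcal A(w)|^2+Q_{r,\Lambda^{-1}}(w).\tag{4}$$
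It has the same index as the Hessian in $U$, because $U\mapsto UU^\top$ is a submersion at full-rank points.

For fixed $V$ and a fixed unit vector $\lambda$, the form $Q_{\lambda,\Omega}$ depends only on the compression $G$ of $\mathcal A^*(\lambda)$ to $\operatorname{range}(V)^\perp$. This matrix is standard and independent of $\mathcal A|_{T_V}$.

**Lemma 2 (Index controls topology).** *Almost surely, the following hold for every width and every $b$.*

1. *If all infeasible stationary points have index at least $k\ge2$, then $\mathcal M_b$ is nonempty and $(k-2)$-connected. Moreover, the gradient flow of $f_b$ converges to a point of $\mathcal M_b$ from almost every initialization.*
2. *If all have index at least $2$, except for $\nu$ full-rank points at which (4) is nondegenerate, then $\mathcal M_b$ has at most $1+C\nu$ components.*

## V. Gaussian Tools

Put $\alpha:=\frac14\log3$. For subspaces $W,W'$ with orthogonal projectors $P_W,P_{W'}$, put $\cos(W,W'):=\|P_WP_{W'}\|$. Let $g$ be a standard vector.

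**(F1) Concentration and shifts** [19]. If $\mathbb P(g\in E)\ge e^{-h}$, then $\operatorname{dist}(g,E)\le\sqrt{2h}+u$ except with probability $e^{-u^2/2}$. Also, Hölder's inequality gives, for $q>1$,
$$\mathbb P(g+v\in E)\ge\mathbb P(g\in E)^q\,e^{-q|v|^2/(2q-2)}.$$

**(F2) Tall matrices.** Consider a standard $a\times k$ matrix, with $\zeta\sqrt a\ge2(\sqrt k+4)$. The probability that at least $s$ singular values lie outside $(1\pm\zeta)\sqrt a$ is at most $e^{-s\zeta^2a/8}$. Indeed, the matrices with all singular values in $(1\pm\zeta/2)\sqrt a$ have measure at least $1/2$, and an offending matrix is at distance at least $\zeta\sqrt{sa}/2$ from them.

**(F3) Square matrices** [20]. For $k\le a/2$, the $k$th smallest singular value of a standard $a\times a$ matrix lies in $[ck/\sqrt a,\,Ck/\sqrt a]$, except with probability $Ce^{-ck^2}$.

**(F4) Definiteness.** Let $H$ be standard in $\mathbb S^k$. The spectral measure of $H/\sqrt k$ obeys a large deviation principle with speed $k^2$ and a good rate function [21]. The minimum rate among measures on $[0,\infty)$ is $\alpha$, and $\mathbb P(H\succeq0)=e^{-(\alpha+o(1))k^2}$. Dean and Majumdar [22] found this constant; see [23] for rigorous asymptotics.

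Consequently, for each $\varepsilon>0$ there is $\eta>0$ such that, for large $k$,
$$\mathbb P(H\text{ has at most }\eta k\text{ eigenvalues below }-\eta\sqrt k)\le e^{-(\alpha-\varepsilon)k^2},$$
$$\mathbb P(H\succeq\eta\sqrt k\,I)\ge e^{-(\alpha+\varepsilon)k^2}.$$
The first bound applies the principle to a decreasing family of closed sets. The second follows from (F1) with $q=1+\eta$.

**(F5) Hypercontractivity** [24]. If events $E,E'$ depend only on $P_Wg$ and $P_{W'}g$, respectively, and $\cos(W,W')\le\zeta$, then $\mathbb P(E\cap E')\le(\mathbb P(E)\mathbb P(E'))^{1/(1+\zeta)}$.

## VI. Stationary Points of Small Index

On the kernel of $\mathcal A|_{T_V}$, only the second term of (4) remains. It behaves like a standard symmetric matrix.

**Lemma 3 (Curvature on a random subspace).** *Fix $V$, a unit vector $\lambda$, and $\Omega\succeq0$ with $|\Omega|=1$. Let $\mathcal K\subset T_V$ be a uniform $k$-dimensional subspace, independent of $G$, with $N^{1/3}\le k\le N^{2/3}$. For each $\varepsilon>0$ there is $\eta>0$ such that, except with probability $e^{-(\alpha-\varepsilon)k^2}$, we have $Q_{\lambda,\Omega}(w)\le-\eta\sqrt k|w|^2$ on a subspace of $\mathcal K$ of dimension at least $\eta k$.*

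A union bound then gives a statement for all labels. Put $D_0:=\lceil C_0\sqrt{N\log d}\rceil$, with $C_0$ a large constant.

**Proposition 4 (Uniform negative curvature).** *Let $m\le N$. W.h.p., for every $b$, an infeasible stationary point $U$ with residual $r$ has index at least $cD_0$ in each of these cases: (a) $D\ge D_0$; (b) $U$ is rank-deficient; (c) $|r|\ge C\sqrt{D_0}\,|UU^\top|$.*

The remaining points can be counted.

**Proposition 5 (Counting).** *Let $0\le D\le D_0$, and let $b\ne0$ be independent of $\mathcal A$. For each $\varepsilon>0$ there is $\eta>0$ such that, w.h.p., the number of infeasible stationary points of index below $\eta\sqrt N$ is at most*
$$2^{N/2}\exp\big(-\alpha D^2+\varepsilon(N+D^2)\big).$$
*All of them have full rank and nondegenerate Hessian (4).*

## VII. A Merit Function for Traps

From now on, except in Theorem 10 and the proofs of the preceding results, take $b=e_m$. Let $\mathcal A'$ consist of the first $m-1$ rows. Put
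$$X_V:=VV^\top/\sqrt p,\qquad T_V^\circ:=T_V\cap X_V^\perp,\qquad\delta:=d^{-C_1},$$
where $C_1$ is a large constant. The following conditions make an augmented Lagrangian strongly convex near $X_V$, which walls off a small region.

**Lemma 6 (Local certificate).** *Assume (2). Let $\lambda\in\mathbb R^{m-1}$ be a unit vector and $J:=P_{\lambda^\perp}\mathcal A'|_{T_V^\circ}$. Suppose that*

- *$|\mathcal A'(X_V)|\le d\delta$, $\;|P_{T_V}\mathcal A'^*(\lambda)|\le d\delta$, and $\langle A_m,X_V\rangle\ge1$;*
- *$J$ maps onto $\lambda^\perp$ with smallest singular value at least $d^{-4}$;*
- *$Q_{\lambda,I}(w)\ge|w|^2$ on $\ker J$.*

*If $\langle\lambda,\mathcal A'(X_V)\rangle\le-\delta$, then $\mathcal M_b$ has a compact component. If $\langle\lambda,\mathcal A'(X_V)\rangle\ge\delta$, then $f_b$ has a spurious local minimizer. In either case, the resulting column spaces are within $o(1)$ of $\operatorname{range}(V)$.*

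## VIII. Finding Many Traps

A typical symmetric matrix is positive on a small random subspace about as often as a standard matrix is positive definite.

**Lemma 7 (Positive subspaces).** *For each $\varepsilon>0$ there are an integer $\ell\ge2$ and $\eta>0$ with the following property. Let $K=\ell j\to\infty$, and let $Q\in\mathbb S^K$ be centered Gaussian with covariance operator within $o(1)$ of the identity. W.h.p., $\|Q\|\le C\sqrt K$, and the $j$-dimensional subspaces on which $Q\succeq\eta\sqrt j$ have Haar measure at least $e^{-(\alpha+\varepsilon)j^2}$.*

Fix $\kappa\ge0$ and a small $\varepsilon>0$. Put
$$j:=\lceil(\kappa+\varepsilon)\sqrt N\rceil,\qquad K:=\ell j,\qquad m_1:=N-K.$$
Let $\mathcal A_1$ consist of the first $m_1$ rows. For $z=(V,\lambda)$, with $\lambda$ a unit vector in $\mathbb R^{m_1}$, define
$$J_z:=P_{\lambda^\perp}\mathcal A_1|_{T_V^\circ},\quad T_z:=\ker J_z,\quad W_z:=\mathbb RX_V\oplus T_z,\quad Q_z:=\sqrt p\,Q_{\lambda,I}|_{T_z}.$$
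Call $z,z'$ *adjacent* if $\cos(W_z,W_{z'})>1/4$.

**Proposition 8 (Candidates).** *Fix a sign $\pm$. W.h.p. there is a set $\mathcal Z$, depending only on $\mathcal A_1$, with $|\mathcal Z|\ge2^{N/2}e^{-\varepsilon N}$ and the following properties.*

*(a) For each $z\in\mathcal Z$, both $|\mathcal A_1(X_V)|$ and $|P_{T_V}\mathcal A_1^*(\lambda)|$ are at most $2\delta\sqrt N$, and $\pm\langle\lambda,\mathcal A_1(X_V)\rangle\ge\delta$.*

*(b) For each $z\in\mathcal Z$, we have $\sigma_{\min}(J_z)\ge1/d$, so $\dim T_z=K$, and $Q_z$ satisfies the conclusion of Lemma 7.*

*(c) For distinct $z,z'\in\mathcal Z$, we have $\|V^\top V'\|\le1-c$. Moreover, $W_z$ and $W_{z'}$ have subspaces of codimension at most $2N^{1/3}$ whose cosine is at most $N^{-1/9}$.*

*(d) At most $e^{-cN}|\mathcal Z|^2$ pairs are adjacent.*

Condition on $\mathcal A_1$. The remaining rows, restricted to $W_z$, form a standard matrix $\Gamma_z$ with at most $K$ rows. The next lemma shows that robust rare events occur about as often as they would if these matrices were independent.

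**Lemma 9 (Rare events occur).** *Assume (c) and (d). Let $E_z\subset\{\|\Gamma\|\le3\sqrt K\}$ be compact, with $\mathbb P(\Gamma_z\in E_z)\ge e^{-h}$, where $h=O(N)$ and $|\mathcal Z|e^{-h}\ge e^{cN}$. Suppose that measurable sets $E_z'$ and a constant $t\in(0,1)$ satisfy*
$$\mathbb P\big(\sqrt{1-t}\,\Gamma+\sqrt t\,\Gamma_z\in E_z'\big)\ge e^{-o(N)}\tag{5}$$
*uniformly in $z$ and in $\Gamma\in E_z$. Then, w.h.p., $\Gamma_z\in E'_z$ for at least $|\mathcal Z|e^{-h-o(N)}$ indices $z$.*

## IX. Main Result

We now assemble these statements. Write $\Sigma(\kappa):=\frac12\log2-\alpha\kappa^2$, so that $\Sigma(\kappa_*)=0$.

**Upper bounds.** If $D/\sqrt N$ exceeds $\kappa_*$ by a fixed amount, Propositions 4(a) and 5 exclude all infeasible stationary points of index below $\eta\sqrt N$. Part 1 of Lemma 2 then applies. If $D/\sqrt N\to\kappa<\kappa_*$, Proposition 5 and part 2 of Lemma 2 bound the numbers of spurious minimizers and components by $e^{(\Sigma(\kappa)+o(1))N}$.

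Proposition 4(a) also extends to larger widths. Indeed, freezing all but $p$ columns of a stationary point gives a width-$p$ stationary point for another label, with the same residual.

**Lower bounds.** Let $D\ge0$ and $D/\sqrt N\to\kappa<\kappa_*$. Take $\mathcal Z$ from Proposition 8. The matrix $\Gamma_z$ has $K-D$ rows, and its first column holds their values at $X_V$. For a matrix $\Gamma$ of this shape, let $\Gamma^{\rm top}$ be its first $K-j$ rows restricted to $T_z$. Since $j>D$, these do not include the last row.

Let $E_z$ be the set on which
$$\|\Gamma\|\le3\sqrt K,\qquad\sigma_{\min}(\Gamma^{\rm top})\ge c\sqrt K,\qquad Q_z\succeq\eta\sqrt j\ \text{ on }\ker\Gamma^{\rm top}.$$
The first two conditions hold w.h.p. and are invariant under rotations of $T_z$. Given them, the kernel is therefore a uniform $j$-dimensional subspace. By (b), $\mathbb P(\Gamma_z\in E_z)\ge\frac12e^{-(\alpha+\varepsilon)j^2}$.

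Let $E_z'$ be the set on which

1. the last entry of the first column is at least $1$, and its other entries have modulus at most $\delta$;
2. the rows other than the last, restricted to $T_z$, have smallest singular value at least $1/d$;
3. $Q_z\succeq\frac12\eta\sqrt j$ on $\ker\Gamma^{\rm top}$.

We check (5). Condition 1 has probability at least $\delta^Ke^{-CK}=e^{-o(N)}$ and is independent of the other two.

Condition 2 holds w.h.p. Each row is at distance at least $K^{-5/4}$ from the span of the others, except with probability $O(K^{-5/4})$. Hence the smallest singular value is w.h.p. at least $K^{-7/4}\ge1/d$.

For condition 3, the perturbation of $\Gamma$ has norm at most $6\sqrt{tK}$ w.h.p., so it tilts the kernel by $O(\sqrt t)$. Since $\|Q_z\|\le C\sqrt K$, a small constant $t$ suffices.

Lemma 9 now supplies $e^{(\Sigma(\kappa)-O(\varepsilon))N}$ indices with $\Gamma_z\in E_z'$. Each satisfies Lemma 6, with $\lambda$ padded by zeros. In particular, $J$ is block triangular relative to $T_z^\perp\oplus T_z$. Its diagonal blocks have smallest singular value at least $1/d$, and $\|J\|\le d$, so $\sigma_{\min}(J)\ge d^{-4}$.

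By (c), different indices give different components or minimizers. Using both signs and letting $\varepsilon\to0$ completes the proof of the following theorem.

**Theorem 10 (Main result).** *Fix $p\ge1$ and let $d\to\infty$. In (i) and (ii), let $b\ne0$ be independent of $\mathcal A$.*

*(i) For every $\varepsilon>0$ there is $\eta>0$ such that the following holds w.h.p. when $D\ge(\kappa_*+\varepsilon)\sqrt N$. Every infeasible stationary point of $f_b$ has index at least $\eta\sqrt N$. The set $\mathcal M_b$ is nonempty and connected, and its homotopy groups vanish in degrees at most $\eta\sqrt N-2$. The gradient flow of $f_b$ converges to a point of $\mathcal M_b$ from almost every initialization.*

*(ii) Suppose $D\ge0$ and $D/\sqrt N\to\kappa<\kappa_*$. W.h.p., the numbers of components of $\mathcal M_b$, of its compact components, and of spurious local minimizers of $f_b$ are each*
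$$\exp\Big(\Big(\frac{\log2}{2}-\frac{\log3}{4}\kappa^2+o(1)\Big)N\Big).$$

*(iii) If $D\ge C_0\sqrt{N\log d}$, then w.h.p. the conclusions of (i) hold simultaneously for all $b\in\mathbb R^m$ and all widths at least $p$.*

**Remark 11 (Initialization).** When (i) applies at width $p-1$, gradient flow from a random point gives an interpolant. Appending a zero column produces the rank-deficient feasible initialization assumed in [1]. Part (iii) also covers labels that depend on $\mathcal A$, such as noisy measurements of a planted matrix.

**Remark 12 (Other objectives).** In regime (ii), every continuous objective has exponentially many local minimizers on $\mathcal M_b$, at least one on each compact component. No change of regularizer in (1) removes them. In regime (i) this obstruction disappears, but we do not claim that every local minimizer of (1) is then global.

## X. Final Thoughts

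Three questions remain. First, our theorem gives no running time, and we do not know whether an efficient algorithm can interpolate below $\kappa_*$. The traps we construct are shallow, so they do not by themselves imply hardness. Second, the sharp threshold is proved only for fixed $p$. Third, it would be interesting to know whether the same constant governs rank-one measurements $A_i=a_ia_i^\top$.

## Appendix A. Proof of Lemma 2

Write $f=f_b$. Let $N_k$ be the dimension of the rank-$k$ positive semidefinite manifold. Pairs of a unit-norm point $X$ on it and a unit vector $\lambda$ have dimension $N_k+m-2$. The equations $\mathcal A(X)=0$ and $\mathcal A^*(\lambda)X=0$ impose $N_k+m-1$ independent linear conditions on $\mathcal A$. Almost surely, no pair of any rank satisfies them.

Since $\nabla f=2\mathcal A^*(r)U$, compactness and homogeneity now give $|\nabla f|\ge\sqrt f$ outside a bounded part of each sublevel set. Gradient trajectories have finite length in that outer region. They are therefore bounded, and they converge by Łojasiewicz's theorem [25]. By the center-stable manifold theorem [26] and a countable cover, those converging to a point of positive index start in a null set.

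The polynomial $f$ has finitely many critical values, so its infeasible stationary points form a compact set. Choose $a>0$ below all positive critical values. On $\{f\le a\}$, the preceding bound and Łojasiewicz's inequality give $|\nabla f|\ge cf^\theta$ for some $\theta<1$. Trajectories there have length $O(f^{1-\theta})$ and converge uniformly. Thus $\{f\le a\}$ deformation retracts onto $\mathcal M_b$.

Perturb $f$ slightly in $C^2$ near the infeasible stationary set so that it becomes Morse there. The new critical points still have index at least $k$. The Palais–Smale condition holds at positive levels. By Morse theory [27], the contractible space $\mathbb R^{d\times p}$ is obtained from $\{f\le a\}$, up to homotopy, by attaching cells of dimension at least $k$. This proves part 1.

In part 2, each exceptional point is a nondegenerate critical orbit, diffeomorphic to $O(p)$. It contributes a bounded number of cells. Only one-dimensional cells can join components, which proves the claim. ∎

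## Appendix B. Proof of Lemma 3

Write $\mathcal K$ as the range of $\mathbf W=[w_1,\dots,w_k]$, with independent standard $w_a=(S_a,Z_a)$. Put $n=d-p$, and regard $\mathbf Z=[Z_1,\dots,Z_k]$ as a standard $n\times kp$ matrix.

Apply (F2) with $\zeta=N^{-1/10}$ and $s=\lceil8k^2/(\zeta^2n)\rceil=o(k)$. Except with probability $2e^{-k^2}$, there is a subspace $F\subset\mathbb R^k$ of codimension at most $(p+1)s$ such that $\mathbf W/\sqrt N$ on $F$, and $\mathbf Z/\sqrt n$ on $F\otimes\mathbb R^p$, have all singular values in $1\pm\zeta$.

Condition on $\mathbf W$, and let $H$ represent $n^{-1}Q_{\lambda,\Omega}\circ\mathbf W$ on $F$. This matrix is centered Gaussian. For symmetric $M$ supported on $F$,
$$\operatorname{Var}\langle H,M\rangle=n^{-2}|\mathbf Z(M\otimes\Omega)\mathbf Z^\top|^2\in(1\pm\zeta)^4|M|^2.\tag{6}$$
Hence the density of $H/(1+\zeta)^2$ is at most $e^{O(\zeta k^2)}$ times the standard density. Apply (F4) with $\varepsilon/2$, and decrease $\eta$ to absorb the factor $n/N\to1/p$. ∎

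## Appendix C. Proof of Proposition 4

Adding independent rows if necessary, assume $m\ge N-D_0$. Let $\mathcal A_0$ consist of the first $N-D_0$ rows. We claim that, w.h.p., every triple $(V,\lambda,\Omega)$ as in Lemma 3 admits a subspace of $T_V$ of dimension at least $cD_0$ on which
$$\mathcal A_0(w)=0,\qquad|\mathcal A(w)|^2\le CD_0|w|^2,\qquad Q_{\lambda,\Omega}(w)\le-c\sqrt{D_0}|w|^2.\tag{7}$$

For a fixed triple, each of the following fails with probability at most $Ce^{-cD_0^2}$, with $c$ independent of $C_0$.

- By Lemma 3, the first and third conditions hold on a subspace $F$ of dimension $\lceil\eta D_0\rceil$.
- The other rows, restricted to $F$, have squared Frobenius norm at most $4D_0^2$. Here we use that their restrictions to $T_V$ are independent of $F$. The second condition then holds on a subspace of half the dimension.
- By (F3), applied to a square submatrix, at most $\eta D_0/4$ singular values of $\mathcal A_0|_{T_V}$ are below $1$.

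A $d^{-10}$-net of triples has $d^{O(N)}$ points. For large $C_0$, all three statements hold on the net w.h.p.

Transport the subspace from a net point to a nearby triple by a rotation close to the identity. By (2), the maps and forms change by at most $d^{-8}$. Intersect the transported subspace with the orthogonal complement of the at most $\eta D_0/4$ right singular vectors of $\mathcal A_0|_{T_V}$ with nonzero singular value below $1/2$. Projecting onto the kernel now moves unit vectors by at most $2d^{-8}$. This proves (7).

At a full-rank point, take $\lambda=r/|r|$ and $\Omega=\Lambda^{-1}/|\Lambda^{-1}|$. Since $|\Lambda^{-1}|\ge1/|X|$, equations (4) and (7) give (a) and (c).

The last condition in (7) also forces every $\mathcal A^*(\lambda)$ to have at least $cD_0/p$ negative eigenvalues. If $Uy=0$ for a unit vector $y$, the Hessian in the direction $uy^\top$ equals $2u^\top\mathcal A^*(r)u$. This gives (b). ∎

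## Appendix D. Proof of Proposition 5

Take $b$ standard. By (2) and Proposition 4, it suffices to count full-rank points with $\tau:=|r|/|X|\le C\sqrt{D_0}$ and $\|G\|\le C\sqrt N$, where $G$ corresponds to $\lambda=r/|r|$. Let $\mathcal E$ denote these conditions together with the index bound.

These points are zeros of the nondegenerate Gaussian field
$$(X,r)\mapsto\big(\mathcal A(X)-b-r,\ P_{T_V}\mathcal A^*(r)\big),\qquad r\ne0.$$
Its Jacobian determinant is, up to sign, that of (4). By Sard's theorem, all zeros are almost surely nondegenerate. We apply the Kac–Rice formula [28, Ch. 6].

Write $X=tV\Lambda V^\top$ with $|\Lambda|=1$. The density of the field at zero is
$$(2\pi)^{-(N+m)/2}|r|^{-N}(1+t^2)^{-(m-1)/2}e^{-|r|^2/2}.$$
Given a zero, the row of $\mathcal A|_{T_V}$ along $r$ vanishes. The other rows are standard, except that their variance along $X$ is $(1+t^2)^{-1}$. The matrix $G$ stays standard and independent.

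The direction $X$ lies in the kernel of $Q_{\lambda,\Lambda^{-1}}$. Rescaling it extracts a factor $(1+t^2)^{-1}$ from the determinant and preserves the index. What remains is
$$H=J^\top J+\tau Q_{\lambda,\Lambda^{-1}},$$
with $J$ a standard $(m-1)\times N$ matrix.

The volume element of $X$ is $t^{N-1}2^{p(d-p)/2}(\det\Lambda)^{d-p}\,dt\,d\Lambda\,dV$. Here $dV$ is the volume on the Grassmannian, whose total is $(2\pi e/d)^{N/2}e^{o(N)}$. The unit sphere in $\mathbb R^m$ has area $(2\pi e/N)^{N/2}e^{o(N)}$.

Substitute $|r|=\tau t$ and drop $e^{-|r|^2/2}$. The integral over $t$ is $\int_0^\infty t^{m-1}(1+t^2)^{-(m+1)/2}dt\le\pi/2$. The expected count is therefore at most
$$e^{o(N)}\Big(\frac{2e^2}{Nd}\Big)^{N/2}\sup_{\Lambda,\tau}\ \tau^{-D-1}(\det\Lambda)^{d-p}\,\mathbb E\big[|\det H|\,1_{\mathcal E}\big].\tag{8}$$

Let $\hat\Lambda$ be the operator $(S,Z)\mapsto(S,Z\Lambda)$, whose determinant is $(\det\Lambda)^{d-p}$. The matrix $\hat\Lambda^{1/2}H\hat\Lambda^{1/2}$ is the sum of $\hat\Lambda^{1/2}J^\top J\hat\Lambda^{1/2}$, which has $D+1$ zero eigenvalues, and a matrix of norm at most $\tau\|G\|\le N^{4/5}$. With $\zeta=N^{-1/10}$, Weyl's inequality gives
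$$\begin{aligned}(\det\Lambda)^{d-p}|\det H|&\le(\tau\|G\|)^{D+1}\det(\hat\Lambda^{1/2}J^\top J\hat\Lambda^{1/2}+N^{4/5}I)\\&\le(\tau\|G\|)^{D+1}\det(\hat\Lambda+\zeta I)\det(J^\top J+N^{9/10}I).\end{aligned}$$
The second step uses that the determinant in the first line increases with $\hat\Lambda$.

Here $\|G\|^{D+1}\le e^{o(N)}$. The arithmetic–geometric mean inequality gives $\det(\hat\Lambda+\zeta I)\le p^{-N/2}e^{o(N)}$. Completing $J$ to a square matrix and expanding in principal minors gives
$$\mathbb E\det(J^\top J+xI)\le\sum_i\binom Ni\frac{N!}{i!}x^i\le N!\,e^{2\sqrt{Nx}}.$$

Finally, $\ker J$ is uniform and independent of $G$ and of the singular values of $J$. Since $N!=(N/e)^Ne^{o(N)}$, expression (8) is at most
$$2^{N/2}e^{o(N)}\sup_\Lambda\mathbb P\big(Q_{\lambda,\Lambda^{-1}}|_{\ker J}\text{ has index below }\eta\sqrt N\big).$$
If $D^2\le\varepsilon N$, bound the probability by one. Otherwise use Lemma 3 with $k=D+1$, decreasing $\eta$ as needed. Markov's inequality completes the proof. ∎

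## Appendix E. Proof of Lemma 6

In this proof, exponents $C$ do not depend on $C_1$. Use the chart (3) at $X_V$, restricted to the ball $\mathbb B\subset T_V^\circ$ of radius $\delta^{1/3}$. Together with positive rescaling, it parametrizes a conic neighborhood of $X_V$ in the rank-$p$ manifold.

Put $F(w)=\mathcal A'(X(w))$ and $a(w)=\langle A_m,X(w)\rangle$. On $\mathbb B$, the function $a$ stays within a factor of two of $a(0)\ge1$. Define the merit function
$$\psi(w):=\langle\lambda,F(w)\rangle+\gamma|P_{\lambda^\perp}F(w)|^2.$$
Split $w$ along $\ker J$ and its complement. For a sufficiently large power $\gamma=d^C$, we obtain $\sqrt p\,Q_{\lambda,I}(w)+2\gamma|Jw|^2\ge\frac34|w|^2$. Third derivatives of $\psi$ are at most $d^C$. For large $C_1$, it follows that
$$\nabla^2\psi\succeq\tfrac12I\text{ on }\mathbb B,\qquad|\nabla\psi(0)|\le d^C\delta,\qquad|\psi(0)-\langle\lambda,F(0)\rangle|\le d^C\delta^2.$$
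On $\partial\mathbb B$ we therefore have $\psi\ge\delta^{2/3}/8$, and hence $|F|\ge\delta^{2/3}/16$.

*Negative sign.* The quantitative implicit function theorem gives a path in $\{P_{\lambda^\perp}F=0\}$ from a point of norm at most $d^C\delta$ to $\partial\mathbb B$. Here we use $\dim\ker J=D+1\ge1$. Along this path $\psi$ changes sign, so $F$ vanishes somewhere inside $\mathbb B$.

Since $F\neq0$ on $\partial\mathbb B$, the matrices $X(w)/a(w)$ with $F(w)=0$ form a nonempty, compact and relatively open set of feasible matrices. Its preimage in $\mathcal M_b$ contains a compact component.

*Positive sign.* Now $\psi\ge\delta-d^C\delta^2>0$ on $\mathbb B$, so $F$ never vanishes. The ratio $|F|/a$ is smaller at the center than anywhere on the boundary, so it has a positive interior minimum. Since
$$\min_{s>0}|\mat5cal A(sX(w))-e_m|^2=\frac{|F(w)|^2}{|F(w)|^2+a(w)^2}$$
increases with that ratio, we obtain a spurious local minimizer. ∎

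## Appendix F. Proof of Lemma 7

The norm bound follows from a net on the sphere. For small $\theta>0$, put $s=\lceil\theta j\rceil$ and $k=j+2s$. For $H\in\mathbb S^K$, let $\pi(H)$ be the measure of the $k$-dimensional subspaces on which $H\succeq3\eta\sqrt k$.

Assume $\varepsil0n$ is small. By (F4), we may choose $\eta$ so that a standard $H$ satisfies
$$P_0:=\mathbb E\pi(H)\ge e^{-(\alpha+\varepsilon/2)k^2}\ge e^{-k^2}.$$
Thus $\mathbb P(\pi\ge P_0/2)\ge P_0/2$. The matrix $Q$ can be coupled with a standard matrix at distance $o(K)$. By (F1), w.h.p.,
$$Q=H+B,\qquad\pi(H)\ge P_0/2,\qquad|B|\le2k.$$

Fix such a decomposition. Delete the $s$ eigenvalues of $B$ of largest modulus, and let $B_+$ be the absolute value of the remaining matrix. Then $\|B_+\|\le2k/\sqrt s$ and $\operatorname{tr}B_+\le2k\sqrt K$.

For a uniform orthonormal $k$-frame $Y$, the function $|B_+^{1/2}Y|$ has second moment at most $2k^2/\sqrt K$ and Lipschitz constant $\|B_+\|^{1/2}$. Take $\ell=\lceil C(\eta\theta)^{-2}\rceil$, with $C$ a large absolute constant. Concentration on the orthogonal group [19] gives
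$$\mathbb P\big(\operatorname{tr}Y^\top B_+Y>\eta s\sqrt k\big)\le2e^{-c\ell\eta\theta^{3/2}k^2}\le P_0/4.$$
Outside this event, $Y^\top B_+Y$ has at most $s$ eigenvalues above $\eta\sqrt k$. So a set of $k$-dimensional subspaces of measure at least $P_0/4$ each contain a $j$-dimensional subspace on which $Q\succeq2\eta\sqrt k$.

Every subspace within angle $c\eta/\sqrt\ell$ of the latter has $Q\succeq\eta\sqrt k$. By the covering bound for Grassmannians [29], a uniform $j$-dimensional subspace of the $k$-dimensional one is that close with probability at least $(c\eta/\sqrt\ell)^{2sj}$. Since $\theta\log\ell\to0$ as $\theta\to0$, a small $\theta$ proves the lemma. ∎

## Appendix G. Proof of Proposition 8

**Step 1: A random measure.** View $\mathcal A_1$ as a standard element of $\mathbb R^{m_1}\otimes\mathbb S^d$, and put
$$\mathcal H_z:=(\lambda\otimes T_V)\oplus(\lambda^\perp\otimes X_V).$$
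Let $\phi_z^0$ be the density of $\mathcal N(0,\delta^2I)$ on $\mathcal H_z$ relative to the standard law. Let $\phi_z$ be the corresponding density after conditioning on norm at most $2\delta\sqrt N$ and on the sign condition in (a). Then $\phi_z\le10\phi_z^0\le d^{CN}$.

Evaluate these densities at the projection of $\mathcal A_1$, and define $\mu(dz)=\phi_z\,dz$, where $dz$ is the uniform probability measure. The expected mass of $\mu$ is one, and (a) holds $\mu$-almost everywhere.

Weighting by $\phi_z$ leaves $J_z$ and $G$ standard and independent. Thus $\sigma_{\min}(J_z)\ge1/d$ w.h.p., and $T_z$ is uniform. The computation (6), now w.h.p. with no exceptional singular values, shows that $Q_z$ has covariance within $o(1)$ of the identity given $T_z$. By Lemma 7, the indices violating (b) have expected mass $o(1)$.

**Step 2: Pairs.** Put $Y=V^\top V'$, $R=|Y|^2/p$ and $\rho=\langle\lambda,\lambda'\rangle$. Let $\hat T\subset T_V$ and $\hat T'\subset T_{V'}$ consist of the elements $(0,Z)$ with $Z$ orthogonal to both frames. They have bounded codimension. Their principal cosines are the singular values of $Y$, each repeated $d-2p$ times. In particular, $\operatorname{tr}(P_{T_V}P_{T_{V'}})\le NR+C$.

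The projection from $\mathcal H_z$ to $\mathcal H_{z'}$ has diagonal blocks $\rho P_{T_{V'}}P_{T_V}$ and $RP_{\lambda'^\perp}P_{\lambda^\perp}$. Each off-diagonal block has rank at most one and norm at most $\sqrt{2R}$. Let $c_i$ be the singular values of this projection.

Suppose first that $R$ and $\rho^2$ are below a small constant. Both densities are supported within $o(1)$ of the origin, so
$$\mathbb E\phi_z\phi_{z'}\le(1+o(1))\prod_i(1-c_i^2)^{-1/2}\le(1+o(1))\,e^{(NR+C)(R+\rho^2)}.$$
Under $dz\,dz'$, the variable $NR$ has a bounded exponential moment, and $R,\rho\to0$ in probability. This region therefore contributes at most $1+o(1)$ to the second moment of the total mass.

For arbitrary pairs, put $\omega=(1-\delta^2)^2$. Gaussian integration gives $\mathbb E\phi_z^0\phi_{z'}^0=\prod_i(1-\omega c_i^2)^{-1/2}$, and each factor is at most $1/\delta$. Interlacing, together with $1-ax\ge(1-a)^x$ for $a,x\in[0,1]$, yields
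$$\mathbb E\phi_z\phi_{z'}\le\delta^{-C}(1-R^2)^{-m_1/2}(1-\omega\rho^2)^{-NR/2}.$$

The density of $(Y,\rho)$ is at most $d^C\det(I-Y^\top Y)^{(d-2p-1)/2}(1-\rho^2)^{(m_1-3)/2}$. We have $m_1\le p(d-2p-1)$ and $\delta^{-K}=e^{o(N)}$. So the density of $(Y,\rho)$ under $\mathbb E\,\mu\otimes\mu$ is at most
$$e^{o(N)}\left[\frac{\det(I-Y^\top Y)^{1/p}}{1-R}\cdot\frac{(1-\omega\rho^2)^{1-R}}{1+R}\right]^{m_1/2}.\tag{9}$$

The first fraction is at most one, by the arithmetic–geometric mean inequality. Hence (9) is exponentially small outside the first region, and the mass of $\mu$ tends to one in probability.

Let $\bar\mu$ be the normalized restriction of $\mu$ to indices satisfying (b). By (9) and Markov's inequality, w.h.p.,
$$\bar\mu^{\otimes2}(R\ge a)\le e^{-c(a)N},\qquad\bar\mu^{\otimes2}(\|Y\|>1-\beta)\le2^{-N/2}e^{\varepsilon N/2},\tag{10}$$
for each fixed $a>0$ and a small constant $\beta>0$. For the second bound, note that $\|Y\|>1-\beta$ makes the determinant at most $2\beta$. Then either the first fraction in (9) is at most $1/2$, or $1+R\ge2-2(2\beta)^{1/p}$.

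**Step 3: Kernels are nearly orthogonal.** Fix a pair with $\|Y\|\le1-\beta$, and work under the original Gaussian law. Let $\mathcal B$ consist of the $m_1-2$ rows of $\mathcal A_1$ along $\{\lambda,\lambda'\}^\perp$. Put
$$\mathcal K=\hat T\cap\ker\mathcal B,\qquad T''=\hat T'\cap\mathcal K^\perp,\qquad F=\hat T'\cap T''^\perp.$$
Then $\dim F\le K+2$. These subspaces depend only on $\mathcal B|_{\hat T}$.

Let $k=\lceil N^{3/4}\rceil$. Let $L$ be the span of the eigenvectors for the $k$ smallest eigenvalues of $\mathcal BP_{T''}\mathcal B^*$. Complete $\mathcal B|_{\hat T'}$ to a square standard matrix. By (F3) and interlacing,
$$\|P_L\mathcal B|_{T''}\|\le Ck/\sqrt N$$
except with probability $Ce^{-ck^2}$.

Every $v\in F$ is at distance at least $\sqrt\beta|v|$ from $\hat T+T''$. Given $\mathcal B|_{\hat T+T''}$, the matrix $P_L\mathcal B|_F$ therefore has $k$ independent Gaussian rows with a common covariance at least $\beta I$. Project away from the range of its mean and apply (F2). Except with probability $e^{-cN^{13/12}}$, we get $|P_L\mathcal Bv|\ge c\sqrt k|v|$ on a subspace $F_0\subset F$ of codimension at most $N^{1/3}$.

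If $w=v+w''\in\ker\mathcal B$ with $v\in F_0$ and $w''\in T''$, it follows that
$$|P_{\mathcal K}w|\le|v|\le CN^{-1/8}|w|.$$
Thus $T_z\cap\hat T$ and $T_{z'}\cap(F_0+T'')$ are the subspaces required in (c). Since $\phi_z\phi_{z'}\le d^{CN}$, the failing pairs have expected mass at most $e^{-cN^{13/12}}$.

**Step 4: Adjacency is rare.** For a unit vector $u$, consider the cap $\{|V^\top u|\ge1/20\}$. Two independent samples from any probability measure on it satisfy $\mathbb E|Y|^2=|\mathbb E\,VV^\top|^2\ge20^{-4}$. So $R\ge c$ with probability at least $c$. By (10), every such cap has $\bar\mu$-mass at most $e^{-cN}$.

Fix $z$. The ranges of the matrices in $W_z$ span a subspace $\mathcal R$ of dimension $O(K)$. For $w\in W_z$,
$$|P_{T_{V'}}w|\le\sqrt2\,|wV'|\le\sqrt2\,\|P_{\mathcal R}V'\|\,|w|.$$
Adjacency therefore forces $\|P_{\mathcal R}V'\|>1/6$. A $1/10$-net of the unit sphere of $\mathcal R$ covers this event by $e^{O(K)}$ caps. Hence adjacent pairs have mass at most $e^{-cN}$.

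**Step 5: Sampling.** Draw $\lceil2\cdot2^{N/2}e^{-\varepsilon N}\rceil$ independent indices from $\bar\mu$. By (10) and Step 3, the expected fraction involved in a violation of (c) tends to zero. Delete them. Step 4 and Markov's inequality give (d) with probability tending to one, so a suitable set $\mathcal Z$ exists. ∎

## Appendix H. Proof of Lemma 9

We first prove the martingale inequality.

**Lemma 13.** *Let $g$ be standard, and let $\mathcal E_i$ be finitely many events, each depending only on the projection of $g$ onto a nonzero subspace $L_i$. Suppose that, for each $i$, at most $\Delta$ indices $i'$ (including $i$) have $\cos(L_i,L_{i'})>1/4$. Then*
$$\mathbb E\,\frac1{4\Delta+\sum_i1_{\mathcal E_i}}\le\frac1{4\Delta+\sum_i\mathbb P(\mathcal E_i)^2}.$$

*Proof.* Realize $g$ as the time-one value of a Brownian motion $B$. Let $x_i$ be the conditional probability of $\mathcal E_i$ given the past. Then $dx_i=\langle u_i,dB\rangle$ with $u_i\in L_i$. Put $\Phi=4\Delta+\sum x_i^2$. Since $0\le x_i\le1$,
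$$\Big|\sum_ix_iu_i\Big|^2\le\frac14\Big(\sum_ix_i|u_i|\Big)^2+\Delta\sum_i|u_i|^2\le\frac\Phi4\sum_i|u_i|^2.$$
By Itô's formula, the drift of $1/\Phi$ is
$$-\Phi^{-2}\sum_i|u_i|^2+4\Phi^{-3}\Big|\sum_ix_iu_i\Big|^2\le0.$$
So $1/\Phi$ is a bounded supermartingale. Compare times zero and one. ∎

**Step 1: Pair probabilities.** Consider the Frobenius neighborhoods of $E_z$ with integer radii from $0$ to $N^{1/8}$. Their probabilities lie in $[e^{-h},1]$, so two consecutive ones have ratio $e^{o(N)}$. Let $F_z$ be the smaller of these two, and let $P_z\ge e^{-h}$ be its probability. Losing a factor $O(N)$ in $|\mathcal Z|$, we may assume that all $P_z$ agree within a factor of two.

Fix $z\neq z'$, and let $\tilde F_z$ be the set of restrictions of matrices in $F_z$ to the subspace from (c). Each such restriction has a completion in $F_z$ with $O(N^{5/6})$ new entries, whose squared norm is $O(N^{5/6})$. The unit ball around these new entries has Gaussian measure $e^{-o(N)}$. By Fubini's theorem and the choice of radius, $\tilde F_z$ has probability at most $e^{o(N)}P_z$. Now (F5) gives
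$$\mathbb P(\Gamma_z\in F_z,\ \Gamma_{z'}\in F_{z'})\le e^{o(N)}P_zP_{z'}.\tag{11}$$

**Step 2: A set of good configurations.** Say that $z$ *survives* if $\Gamma_z\in F_z$, and put $M=\sum_zP_z$. This number is exponentially large. By (11) and the Paley–Zygmund inequality, at least $M/2$ indices survive with probability at least $e^{-o(N)}$.

By (d), (11) and Markov's inequality, at most $e^{-cN}M^2$ pairs of survivors are adjacent, except with probability $e^{-cN}$. Now delete survivors with many neighbors. We obtain a set $\mathcal G$ of row configurations, of measure at least $e^{-o(N)}$, each having at least $M/4$ survivors with at most $\Delta=e^{-cN}M$ neighbors among themselves.

**Step 3: Completion.** Write the remaining rows as $\sqrt{1-t}\,g'+\sqrt t\,g''$, with $g',g''$ independent and standard. By (F1), w.h.p. $g'$ is within $o(\sqrt N)$ of some $g^*\in\mathcal G$. Condition on such a $g'$.

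For each selected survivor $z$ of $g^*$, the restriction of $g'$ to $W_z$ is within $o(\sqrt N)$ of $E_z$. By (5) and the shift inequality in (F1) with $q=2$, the event $\Gamma_z\in E_z'$ has conditional probability at least $e^{-o(N)}$.

The sum of the squares of these probabilities is at least $Me^{-o(N)}$, which exceeds $\Delta$ by an exponential factor. Apply Lemma 13 to $g''$. By Markov's inequality, at least $Me^{-o(N)}$ of the events occur, except with probability $1/N$. ∎
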